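\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, amsfonts, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf
A Converse Theorem for Wasserstein Robust Control Certificates:\\
One Semidefinite Program Competes with All Causal Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

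\begin{abstract}
We prove a converse to the basic certificate of Wasserstein distributionally
robust control, which bounds the deployment risk by the training risk plus the
radius times the closed-loop gain. Every causal controller of a linear system,
even a discontinuous one, can be replaced by a controller whose certificate at
radius $\rho$ is at most $1+\eps$ times the true worst-case risk of the original
at radius $\kappa\rho$. For ambiguity sets centered at $n$ training trajectories,
$\kappa=O_\eps(\log^{3/2}n)$, whatever the plant, horizon, dimensions, radius and
data. A nonlinear controller with this guarantee is computed by a single
semidefinite program that extends System Level Synthesis (SLS). The result covers
output feedback, and quadratic costs with the type-2 Wasserstein distance. We
also show that $\kappa$ must grow at least like $\sqrt{\log n}$, that the
worst-case conservatism of gain certificates at horizon $T$ is of order exactly
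$\sqrt T$, and that linear SLS can lose a factor of order $n$. Finally, we obtain
finite-sample certificates that compete with all causal controllers under the
unknown training distribution.
\end{abstract}

\section{INTRODUCTION}

A controller that is learned from $n$ simulated disturbance trajectories has to
work under a distribution it has never seen. Herceg and Antunes~\cite{HA} certify
this by combining PAC-Bayes theory with Wasserstein distributionally robust (DR)
optimization. Apart from a statistical term, their certificate is
\begin{equation}
\text{training risk}\;+\;\rho\times\text{closed-loop gain},
\label{eq:informal}
\end{equation}
where $\rho$ bounds the distribution shift. The same gain controls the
statistical term. Their general bound allows nonlinear controllers, but they make
it tractable only for linear ones, through System Level Synthesis
(SLS)~\cite{SLS}. The follow-up~\cite{Herceg} treats quadratic costs in the same
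class.

This leaves two possible sources of conservatism. The best controller may be
nonlinear. It may also owe its robustness to something other than a small gain:
a controller that recognizes a scenario and switches to a matching plan can be
very robust while its incremental gain is infinite. It is therefore unclear how
much of the achievable performance~\eqref{eq:informal} can certify, and whether
a controller with a near-optimal certificate can be computed.

Optimality among all causal controllers is known in structured cases. For
quadratic costs and type-2 Wasserstein balls, affine controllers are optimal when
the center is Gaussian or elliptical~\cite{Taskesen}, even with temporally
correlated noise~\cite{Nylof}. Dynamic programming applies to stagewise or nested
ambiguity sets~\cite{KimYang,GaoNested}. For a ball around an empirical
distribution of whole trajectories, the tractable methods we know restrict the
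policy, for instance to affine or piecewise rules~\cite{Brouillon,Bertsimas}, and
do not bound the loss caused by the restriction.

On the nonlinear side, recurrent networks~\cite{REN} and kernel
models~\cite{vanWaarde} can be given a certified incremental gain. Such networks
serve as free parameters in nonlinear SLS~\cite{NeuralSLS} and in PAC-Bayesian
control~\cite{Boroujeni}. These works give sufficient conditions for stability
and robustness. Our subject is the opposite implication.

\textbf{Contributions:}
First, we show that distributional robustness implies a gain certificate. Any
robust causal controller can be smoothed into an incrementally dissipative one,
at the price of a factor $1+\eps$ in risk and $O_\eps(\log^{3/2}n)$ in gain.
Second, we optimize over these dissipative controllers by one semidefinite
program (SDP). If $V_S(\rho)$ is the minimax risk over \emph{all} causal
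controllers for the ball of radius $\rho$ around the sample $S$, its value
satisfies
\[
V_S(\rho)\le \SDP_S(\rho)\le(1+\eps)\,V_S(\kappa\rho)
\]
with $\kappa=e^{C/\eps}\log^{3/2}n$. Third, we show that no incremental gain
certificate can do this with $\kappa=o(\sqrt{\log n})$.

Several tools are borrowed. Fitting values at the samples and extending them by
Kirszbraun's theorem is used for static regression in~\cite{Zaichyk}. Gaussian
smoothing is a standard source of robustness certificates~\cite{Cohen}. Our filter
is a tempered Gibbs posterior, analyzed in the manner of~\cite{Catoni,Zhang}, and
merging very close points is a device from metric embeddings~\cite{Matousek}. The
new step is to combine these causally, at all scales at once, while keeping a
quadratic storage function and almost the same risk.

Section~\ref{sec:formulation} sets up the problem. Section~\ref{sec:converse}
proves the smoothing theorem for abstract causal maps. Section~\ref{sec:sls}
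applies it to control and derives the SDP and the finite-sample certificate.
Section~\ref{sec:example} gives the lower bounds.

\textbf{Notation:} Norms are Euclidean or Hilbert norms, $\|\cdot\|_\op$ is the
operator norm, and $\mathbb S^n_+$ is the positive semidefinite cone. A
\emph{signal} $e=(e_0,\dots,e_{T-1})$ consists of finite-dimensional blocks. The
projection $P_t$ keeps blocks $0,\dots,t$, and $P_{-1}=0$. A map $v$ between
signals is \emph{causal} if it is Borel and its block $v_t(e)$ depends only on
$P_te$. For a family $a^1,\dots,a^n$ we write $a^{ij}:=a^i-a^j$. The letter $\xi$
denotes a standard Gaussian signal, and $C$ denotes universal constants.
Throughout, $n\ge2$ and $\nu:=\sqrt{\log n}>0.8$.

\section{Problem formulation}
\label{sec:formulation}

We describe the control system, the robust risk and an extension formula, and
then state the problem.

\subsection{System Dynamics and Control}

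Consider the known linear system
\begin{equation}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad o_t=C_tx_t+w'_t,
\label{eq:plant}
\end{equation}
for $t\in\{0,\dots,T-1\}$. The vector $\bw$ stacks $x_0$ and all noise terms. A
controller chooses $u_t$ as an arbitrary Borel function of $o_0,\dots,o_t$. With
stacked states $\bx$, stacked inputs $\bu$, and weights $Q_c\succeq0$,
$R_c\succ0$, the performance output is
\[
y=(Q_c^{1/2}\bx,\,R_c^{1/2}\bu)=G\bw+F\bu .
\]
The setting of~\cite{HA} is the time-invariant case with $o_t=x_t$.

Two standard changes of variables simplify this model. The measurement $o_t$
differs from the one that zero input would have produced by a known function of
past inputs. Controllers can therefore be written as causal functions of these
purified measurements, which are linear in $\bw$~\cite{BenTal}. Orthonormalizing
them in time order, and dropping dependent ones, gives a signal $e=E\bw$ with
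$EE^\top=I$ that carries the same information at every time. Next, factor
$F^\top F=\Delta^\top\Delta$ with $\Delta$ lower triangular and invertible, put
$U=F\Delta^{-1}$, and use $\Delta\bu$ as the input.

The controller class $\K$ then consists of all causal maps $K$, and
\begin{equation}
y_K(\bw)=G\bw+UK(E\bw),\qquad U^\top U=I.
\label{eq:closedloop}
\end{equation}
The rollout loss is $\ell(K,\bw):=\|y_K(\bw)\|$. The \emph{incremental gain}
$L(K)\in[0,\infty]$ is the Lipschitz constant of $y_K$. A linear controller is a
block lower triangular matrix $\theta$. Its closed-loop map
\[
M(\theta):=G+U\theta E
\]
is the weighted SLS response, and its gain is $\|M(\theta)\|_\op$.

\subsection{Distributional robustness and Wasserstein distance}

Fix $p\in[1,\infty)$. The Wasserstein distance $W_p(\D,\D')$ is the infimum of
$(\E\|\bw-\bw'\|^p)^{1/p}$ over couplings of $\D$ and $\D'$. The risk and the
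robust risk are
\begin{align*}
R(K,\D)&:=\big(\E_{\bw\sim\D}\,\ell(K,\bw)^p\big)^{1/p},\\
R_\rho(K,\D)&:=\sup\{R(K,\D'):W_p(\D,\D')\le\rho\}.
\end{align*}
The case $p=1$ is that of~\cite{HA}. For $p=2$, the square of $R_\rho$ is the
worst-case expected quadratic cost. Minkowski's inequality gives the certificate
\begin{equation}
R_\rho(K,\D)\le R(K,\D)+\rho L(K).
\label{eq:certificate}
\end{equation}
For $p=1$ and linear $K$ this is an equality~\cite{Esfahani}. The minimax risk and
the best certificate are
\begin{align*}
V_\D(\rho)&:=\inf_{K\in\K}R_\rho(K,\D),\\
J_\D(\rho)&:=\inf_{K\in\K}\big[R(K,\D)+\rho L(K)\big].
\end{align*}
We identify a sample $S=(\bw^1,\dots,\bw^n)$ with its empirical distribution.

\subsection{Lipschitz extension}

We use Kirszbraun's theorem in the following form, which is the formula
of~\cite{Azagra} written out for a finite set.

\begin{lemma}[Extension]
\label{lem:extension}
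Let $\|b^{ij}\|\le\|a^{ij}\|$ for all $i,j$. For a probability vector $\pi$ put
$\bar a=\sum_i\pi_ia^i$ and $\bar b=\sum_i\pi_ib^i$. Let $\Psi(x)$ be the value of
$\bar b$ at a minimizer $\pi$ of
\begin{equation}
\|x-\bar a\|^2+\sum_i\pi_i\big(\|x-a^i\|^2-\|\bar b-b^i\|^2\big).
\label{eq:qp}
\end{equation}
Then $\Psi$ is well defined and $1$-Lipschitz, and $\Psi(a^i)=b^i$.
\end{lemma}
\begin{proof}
Up to a constant, \eqref{eq:qp} equals
$\|\bar a\|^2+\|\bar b\|^2-4\langle x,\bar a\rangle$ plus a linear function of
$\pi$ that does not involve $x$. Adding the optimality conditions at $x$ and $x'$
gives
\[
\|\bar a-\bar a'\|^2+\|\bar b-\bar b'\|^2\le2\langle x-x',\bar a-\bar a'\rangle,
\]
so $\|\bar b-\bar b'\|\le\|x-x'\|$. At $x=a^j$, \eqref{eq:qp} is at least
$\|\bar b-b^j\|^2$, and it vanishes when $\pi_j=1$.
\end{proof}

\subsection{Problem statement}

By~\eqref{eq:certificate}, $V_S\le J_S$. We ask for an inequality in the other
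direction that is uniform over plants, horizons and samples, and for a tractable
way to find a controller that attains it.

\section{From robustness to incremental dissipativity}
\label{sec:converse}

In this section there is no plant. We fix signals $e^1,\dots,e^n$ and write
$d_t(i,j):=\|P_te^{ij}\|$. Our hypothesis says that some causal map performs well
at each $e^i$, with a loss that grows at most linearly away from it.

\begin{assumption}[Robust map]
\label{ass:robust}
Let $\varphi_i(f):=\|c^i+Uf\|$ for fixed vectors $c^i$ and $U^\top U=I$. There are
a causal map $v$ and numbers $\lambda,s_1,\dots,s_n>0$ such that
\[
\varphi_i(v(e))\le s_i+\lambda\|e-e^i\|\quad\text{for all $e$ and $i$.}
\]
$\hfill\square$
\end{assumption}

The map $v$ need not be continuous. Each $\varphi_i$ is convex and $1$-Lipschitz,
and
\begin{equation}
\|f-f'\|\le\varphi_i(f)+\varphi_i(f').
\label{eq:coercive}
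\end{equation}
Our goal is a dissipation inequality~\cite{Willems} between every two samples.

\begin{definition}[Dissipative responses]
\label{def:dissipative}
Signals $f^1,\dots,f^n$ are \emph{$\gamma$-dissipative} if there are Hilbert
spaces $\mathcal H_t$ and vectors $z^i_t\in\mathcal H_t$ such that $z_{-1}^{ij}=0$
and
\begin{equation}
\|z_t^{ij}\|^2+\|f_t^{ij}\|^2\le\|z_{t-1}^{ij}\|^2+\gamma^2\|e_t^{ij}\|^2
\label{eq:dissipation}
\end{equation}
for all $i,j$ and $t\in\{0,\dots,T-1\}$. $\hfill\square$
\end{definition}

Treating each time step separately costs a factor $\sqrt T$, in both the risk and
the gain.

\begin{proposition}[Stepwise smoothing]
\label{prop:stepwise}
Under Assumption~\ref{ass:robust}, there are $3\lambda\sqrt T$-dissipative signals
with $\varphi_i(f^i)\le(1+6\sqrt T)s_i$.
\end{proposition}
\begin{proof}
The signal $P_te^j+(I-P_t)e^i$ is at distance $d_t(i,j)$ from $e^i$. Causality
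and~\eqref{eq:coercive} therefore give
\[
\|v_t(e^i)-v_t(e^j)\|\le2s_i+\lambda d_t(i,j).
\]
Fix $t$, scan the indices in order, and keep $i$ if $\lambda d_t(i,j)\ge s_i$ for
every $j$ kept so far. On the kept indices, $P_te^i\mapsto v_t(e^i)$ is
$3\lambda$-Lipschitz. Extend it by Lemma~\ref{lem:extension}, and for every $i$
let $f_t^i$ be the value at $P_te^i$. A discarded $i$ has a kept $j$ with
$\lambda d_t(i,j)<s_i$, so $\|f^i_t-v_t(e^i)\|\le6s_i$. This gives the bound on
$\varphi_i$. The vectors $z_t^i=3\lambda\sqrt{T-1-t}\,P_te^i$
satisfy~\eqref{eq:dissipation}.
\end{proof}

To remove the horizon, we add Gaussian noise to the input, remove it again with a
causal filter, apply $v$, and average. This requires three lemmas.

\subsection{Merging, filtering and storage}

The first lemma will ensure that only $O(\log n)$ noise levels matter for a given
pair of samples at a given time.

\begin{lemma}[Merging]
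\label{lem:merge}
For every $\sigma>0$ there are signals $b^1,\dots,b^n$ such that, for all $i,j,t$,
\begin{enumerate}
\item[(i)] $\|b^i-e^i\|\le\sigma/4$;
\item[(ii)] $\|b_t^{ij}\|\le\|e_t^{ij}\|$;
\item[(iii)] $P_tb^{ij}=0$ whenever $\sigma\ge2n^2d_t(i,j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $t$ and start from the points $e_t^1,\dots,e_t^n$. Process in turn the pairs
$j<l$ with $2n^2d_t(j,l)\le\sigma$. If the current positions of the pair are $a$
and $a'$, apply $x\mapsto x-\Pi(x-a)$ to all $n$ points, where $\Pi$ is the
projection onto the segment $[0,a'-a]$. This map is nonexpansive, sends both $a$
and $a'$ to $a$, and moves each point by at most $\|a'-a\|\le\|e_t^{jl}\|$. Let
$b_t^i$ be the final positions. Then (ii) holds, and so does (iii) because $d_t$
is nondecreasing in $t$. The displacements caused by one pair have $\ell_2$ norm
over time at most $\sigma/(2n^2)$. There are fewer than $n^2/2$ pairs, which
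gives (i).
\end{proof}

The norm of the noise grows with the horizon. A Gibbs posterior over the samples
removes all of it but $O(\sigma\sqrt{\log n})$.

\begin{lemma}[Gibbs filter]
\label{lem:filter}
Given signals $b^1,\dots,b^n$ and $\sigma>0$, define the causal map
\[
\Gamma_t(\omega):=\sum_j\pi_t(j)b_t^j,\qquad
\pi_t(j)\propto e^{-\|P_t(\omega-b^j)\|^2/(4\sigma^2)}.
\]
Then, for every $i$,
\[
\E\exp\big(\|\Gamma(b^i+\sigma\xi)-b^i\|^2/(8\sigma^2)\big)\le n .
\]
\end{lemma}
\begin{proof}
By translation and scaling, assume $b^i=0$ and $\sigma=1$. Put
$\Lambda_t(j)=\exp(\langle\xi_t,b_t^j\rangle/2-\|b_t^j\|^2/4)$. Then
$\pi_t(j)=\pi_{t-1}(j)\Lambda_t(j)/\zeta_t$, where $\pi_{-1}$ is uniform and
$\zeta_t$ is the normalizer. Jensen's inequality gives
\[
\zeta_t\,e^{\|\Gamma_t(\xi)\|^2/8}\le
\sum_j\pi_{t-1}(j)\Lambda_t(j)e^{\|b_t^j\|^2/8}.
\]
Given $P_{t-1}\xi$, the right side has expectation one. Hence
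$\E[e^{\|\Gamma(\xi)\|^2/8}\prod_t\zeta_t]\le1$. Finally,
$\prod_t\zeta_t=\frac1n\sum_j\prod_t\Lambda_t(j)\ge\frac1n$ because
$\Lambda_t(i)=1$.
\end{proof}

The third lemma shows that Gaussian averages of a bounded causal map have a
quadratic storage. The storage can also pay for prescribed extra amounts
$\delta_t$.

\begin{lemma}[Storage]
\label{lem:storage}
Let $Y$ be causal, let $\delta_t\ge0$, and suppose that
$\|Y(\omega)\|^2+\sum_t\delta_t\le\beta$ for all $\omega$. Given signals
$a^1,\dots,a^n$, put $g^i=\E Y(a^i+\xi)$. There are Hilbert space vectors with
$\|z_t^i\|^2\le\beta$ and $z_{-1}^{ij}=0$ such that
\begin{multline*}
\|z_t^{ij}\|^2-\|z_{t-1}^{ij}\|^2+\tfrac14\|g_t^{ij}\|^2+2\delta_t(1-H_t)\\
\le2\beta(H_{t-1}-H_t)
\end{multline*}
for all $i,j,t$, where $H_t:=\exp(-\|P_ta^{ij}\|^2/8)$.
\end{lemma}
\begin{proof}
Let $\phi_t^i$ be the square root of the density of blocks $0,\dots,t$ of
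$a^i+\xi$, with $\phi^i_{-1}=1$. Then $\int\phi_t^i\phi_t^j=H_t$. The remaining
budget
\[
\beta_t(\omega):=\beta-\sum_{s\le t}\big(\|Y_s(\omega)\|^2+\delta_s\big)\in[0,\beta]
\]
depends only on $P_t\omega$. Set $z_t^i=\sqrt{\beta_t}\,\phi_t^i\in L^2$.
Integrating out $\omega_t$,
\begin{align*}
&\|z_t^{ij}\|^2+\int(\|Y_t\|^2+\delta_t)(\phi_t^{ij})^2
=\int\beta_{t-1}(\phi_t^{ij})^2\\
&\quad=\|z_{t-1}^{ij}\|^2
+2\Big(1-\frac{H_t}{H_{t-1}}\Big)\int\beta_{t-1}\phi^i_{t-1}\phi^j_{t-1}\\
&\quad\le\|z_{t-1}^{ij}\|^2+2\beta(H_{t-1}-H_t).
\end{align*}
We have $\int(\phi_t^{ij})^2=2(1-H_t)$. Also
$g_t^{ij}=\int Y_t\,\phi_t^{ij}(\phi_t^i+\phi_t^j)$, so the Cauchy--Schwarz
inequality gives $\|g_t^{ij}\|^2\le4\int\|Y_t\|^2(\phi_t^{ij})^2$.
\end{proof}

\subsection{Horizon-free smoothing}

\begin{theorem}[Robustness implies dissipativity]
\label{thm:smoothing}
Let Assumption~\ref{ass:robust} hold. For every integer $m\ge1$ there are
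$\gamma$-dissipative signals $f^1,\dots,f^n$ with
\[
\varphi_i(f^i)\le\Big(1+\frac{24}{m}\Big)s_i,\qquad
\gamma\le C\,4^m\lambda\log^{3/2}n .
\]
\end{theorem}
\begin{proof}
Sample $i$ tolerates noise of size about $s_i/(\lambda\nu)$, but a causal map
does not know in advance which sample it faces. We therefore smooth at a geometric
sequence of noise levels and add up clipped differences between consecutive
levels. For each $i$, the sum telescopes down to the level that suits $i$, and the
finer levels change little. Each clipped difference has a storage by
Lemma~\ref{lem:storage}.

\emph{Step 1: construction.}
Fix an offset $r\in\{0,\dots,m-1\}$ and put
\[
q=2^m,\qquad\sigma_k=2^rq^k\ \ (k\in\mathbb Z),\qquad\alpha=48q\lambda\nu .
\]
Let $b^{k,i}$ be the signals of Lemma~\ref{lem:merge} at level $\sigma_k$, and let
$\Gamma^k$ be their Gibbs filter at that level. With independent $\xi^k$, define
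\[
\hat e^{k,i}=\Gamma^k(b^{k,i}+\sigma_k\xi^k),\qquad
\bar v^{k,i}=\E\,v(\hat e^{k,i}).
\]
The expectation exists because $v$ grows at most linearly. For fixed $i$,
Lemmas~\ref{lem:merge} and~\ref{lem:filter} give
\begin{equation}
\|\hat e^{k,i}-e^i\|\le\sigma_k(\chi_k+\tfrac14),\qquad\E e^{\chi_k^2/8}\le n,
\label{eq:chi}
\end{equation}
where $\chi_k=\|\hat e^{k,i}-b^{k,i}\|/\sigma_k$. In particular
$\E\chi_k\le\sqrt8\,\nu$, and by convexity
\begin{equation}
\varphi_i(\bar v^{k,i})\le s_i+4\lambda\nu\sigma_k=s_i+\alpha\sigma_{k-1}/12 .
\label{eq:onelevel}
\end{equation}

Let $\clip_c(y)$ be the signal with blocks $y_t\mathbf 1\{\|P_ty\|\le c\}$. This
operation is causal, its output has norm at most $c$, and it leaves $y$ unchanged
if $\|y\|\le c$. Define
\begin{align*}
Y^{k,i}&=v(\hat e^{k,i})-v(\hat e^{k+1,i}),\\
g^{k,i}&=\E\clip_{\alpha\sigma_k}(Y^{k,i}),\\
h^{k,i}&=\clip_{\alpha\sigma_k/n^3}\big(\E Y^{k,i}-g^{k,i}\big).
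\end{align*}
Note that $Y^{k,i}$ is a causal function, the same for all $i$, of
$a^{k,i}+(\xi^k,\xi^{k+1})$, where
\[
a_t^{k,i}:=\big(b_t^{k,i}/\sigma_k,\;b_t^{k+1,i}/\sigma_{k+1}\big).
\]
Choose $\bar k$ with $\sigma_{\bar k}\ge2n^2\max_{i,j}\|e^{ij}\|$ and
$\alpha\sigma_{\bar k}\ge4\max_is_i$, and set
\begin{equation}
f^i=\bar v^{\bar k,i}+\sum_{k<\bar k}(g^{k,i}+h^{k,i}).
\label{eq:f}
\end{equation}
The series converges geometrically.

\emph{Step 2: risk.}
Fix $i$ and let $k_i\le\bar k$ be the least $k$ with $\alpha\sigma_k\ge4s_i$. We
claim that
\begin{equation}
g^{k,i}+h^{k,i}=\bar v^{k,i}-\bar v^{k+1,i}\qquad\text{for }k\ge k_i.
\label{eq:telescope}
\end{equation}
Let $\chi=\max(\chi_k,\chi_{k+1})$, so that $\E e^{\chi^2/8}\le2n$.
By~\eqref{eq:coercive} and~\eqref{eq:chi},
\[
\|Y^{k,i}\|\le2s_i+\lambda\sigma_{k+1}(2\chi+\tfrac12)
\le\lambda\sigma_{k+1}(25\nu+2\chi).
\]
The clipping level is $\alpha\sigma_k=48\lambda\nu\sigma_{k+1}$. It is exceeded
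only if $\chi>11\nu$, and in that case $\|Y^{k,i}\|\le5\lambda\sigma_{k+1}\chi$.
Since $xe^{-x^2/8}$ decreases for $x\ge2$,
\begin{align*}
\|\E Y^{k,i}-g^{k,i}\|
&\le5\lambda\sigma_{k+1}\,\E[\chi\mathbf 1\{\chi>11\nu\}]\\
&\le110\lambda\nu\sigma_{k+1}\,n^{1-121/8}\le\alpha\sigma_k/n^3 .
\end{align*}
So the clipping in $h^{k,i}$ is inactive, which proves~\eqref{eq:telescope}.

Consequently $f^i=\bar v^{k_i,i}+\sum_{k<k_i}(g^{k,i}+h^{k,i})$. The last sum has
norm at most $\frac94\alpha\sigma_{k_i-1}$, so~\eqref{eq:onelevel} gives
\begin{equation}
\varphi_i(f^i)\le s_i+3\alpha\sigma_{k_i-1},\qquad\alpha\sigma_{k_i-1}<4s_i .
\label{eq:offsetrisk}
\end{equation}

\emph{Step 3: few levels matter.}
Fix $i,j$ and abbreviate $d_t=d_t(i,j)$. If $\sigma_k\ge2n^2d_t$, then
$P_ta^{k,ij}=0$ by Lemma~\ref{lem:merge}(iii), and causality gives
$P_tg^{k,ij}=P_th^{k,ij}=0$. Likewise $\bar v^{\bar k,ij}=0$. Let
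\[
I_t=\{k:d_t/n\le\sigma_k<2n^2d_t\},\qquad N=6+3\log_2n,
\]
so that $|I_t|\le N-4$. Then
\begin{equation}
f_t^{ij}=\sum_{k\in I_t}g_t^{k,ij}+\eta_t(i,j),
\label{eq:split}
\end{equation}
with the remainder
\[
\eta_t(i,j)=\sum_{\sigma_k<d_t/n}g_t^{k,ij}+\sum_{\sigma_k<2n^2d_t}h_t^{k,ij}.
\]
Recall that $\|g^{k,ij}\|\le2\alpha\sigma_k$ and
$\|h^{k,ij}\|\le2\alpha\sigma_k/n^3$. For every $D>0$, Minkowski's inequality and
two geometric sums give
\[
\Big(\sum_{t:\,d_t\le D}\|\eta_t(i,j)\|^2\Big)^{1/2}
\le\frac{4\alpha D}{n}+\frac{8\alpha D}{n}.
\]
Let $\delta_t^k$ be the sum of $\|\eta_t(i,j)\|^2$ over all pairs $i<j$ with
$\sigma_k<d_t(i,j)\le\sigma_{k+1}$. Taking $D=\sigma_{k+1}$ shows that
$\sum_t\delta_t^k\le72\alpha^2q^2\sigma_k^2$.

\emph{Step 4: storage.}
For each $k<\bar k$, apply Lemma~\ref{lem:storage} to the signals $a^{k,i}$, the
clipped map that defines $g^{k,i}$, the amounts $\delta_t^k$, and
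$\beta=73\alpha^2q^2\sigma_k^2$. These budgets are summable, so the direct sum
$z_t^i$ of the resulting vectors is well defined.

Fix $i,j,t$ and write $H_t^k=\exp(-\|P_ta^{k,ij}\|^2/8)$. By
Lemma~\ref{lem:merge}(i),
\begin{equation}
\|P_ta^{k,ij}\|\ge d_t/\sigma_k-\tfrac12 .
\label{eq:separated}
\end{equation}
If $d_t=0$, then $\eta_t(i,j)=0$. Otherwise the level with
$\sigma_k<d_t\le\sigma_{k+1}$ has $\delta_t^k\ge\|\eta_t(i,j)\|^2$ and
$1-H_t^k\ge1-e^{-1/32}\ge1/33$. Moreover, \eqref{eq:split} gives
\[
\|f_t^{ij}\|^2\le N\Big(\sum_{k<\bar k}\|g_t^{k,ij}\|^2+\|\eta_t(i,j)\|^2\Big).
\]
Summing the inequalities of Lemma~\ref{lem:storage} therefore yields
\begin{multline}
\|z_t^{ij}\|^2-\|z_{t-1}^{ij}\|^2+\frac{\|f_t^{ij}\|^2}{17N}\\
\le146\alpha^2q^2\sum_{k<\bar k}\sigma_k^2(H_{t-1}^k-H_t^k).
\label{eq:summed}
\end{multline}

Put $x=\|e_t^{ij}\|$. Lemma~\ref{lem:merge}(ii) gives
$\|a_t^{k,ij}\|^2\le2x^2/\sigma_k^2$, so the $k$th term of the last sum is at most
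$H_{t-1}^k\min(\sigma_k^2,x^2)$. We distinguish four kinds of levels.
\begin{itemize}
\item Those with $\sigma_k\le x$ contribute at most $2x^2$.
\item Those with $\sigma_k\le d_{t-1}$ contribute, by~\eqref{eq:separated} at time
$t-1$, at most $x^2\sum_{l\ge0}e^{-(2^l-1/2)^2/8}\le2x^2$.
\item Those with $\sigma_k\ge2n^2d_t$ contribute nothing, since
$H^k_{t-1}=H^k_t=1$.
\item The others satisfy $d_t/\sqrt2<\sigma_k<2n^2d_t$, because
$d_t^2=d_{t-1}^2+x^2$. They lie in $I_t$ and contribute at most $x^2$ each.
\end{itemize}
The sum is thus at most $Nx^2$. Multiplying~\eqref{eq:summed} by $17N$
gives~\eqref{eq:dissipation} for the vectors $\sqrt{17N}\,z_t^i$, with
\[
\gamma=50\alpha qN\le C\,4^m\lambda\nu^3 .
\]

\emph{Step 5: averaging over the offset.}
Average the signals~\eqref{eq:f} over $r\in\{0,\dots,m-1\}$. By convexity, the
averages are $\gamma$-dissipative, with the direct sum of the $m$ storage vectors
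divided by $\sqrt m$. As $r$ varies, the numbers $\sigma_{k_i-1}$
in~\eqref{eq:offsetrisk} are distinct powers of two below $4s_i/\alpha$, so their
sum is at most $8s_i/\alpha$. Convexity of $\varphi_i$ now gives the bound
$s_i+24s_i/m$.
\end{proof}

\section{Nonlinear System Level Synthesis and Tractable Optimization}
\label{sec:sls}

We return to the system~\eqref{eq:plant}, with a sample $S$ and $e^i:=E\bw^i$. The
construction of Section~\ref{sec:converse} is used only in the analysis. The
controller itself comes from a convex program.

\subsection{Controllers from dissipative responses}

\begin{proposition}[Realization]
\label{prop:realization}
Let $\theta$ be block lower triangular and let $f^1,\dots,f^n$ be
$\gamma$-dissipative. There is a controller $K\in\K$ with
\[
y_K(\bw^i)=M(\theta)\bw^i+Uf^i,\qquad L(K)\le\|M(\theta)\|_\op+\gamma .
\]
\end{proposition}
\begin{proof}
Only distances enter~\eqref{eq:dissipation}, so we may take $z_t^i\in\R^n$ and
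$z^i_{-1}=0$. By Lemma~\ref{lem:extension}, the assignment
$(z_{t-1}^i,\gamma e_t^i)\mapsto(z_t^i,f_t^i)$ has a $1$-Lipschitz extension
$\Psi_t$. Define a causal map $v$ by
\begin{equation}
(z_t,v_t)=\Psi_t(z_{t-1},\gamma e_t),\qquad z_{-1}=0 .
\label{eq:controller}
\end{equation}
By induction, $v(e^i)=f^i$. For two arbitrary inputs, summing the squared
Lipschitz inequalities over $t$ gives $\|v(e)-v(e')\|\le\gamma\|e-e'\|$. Take
$K(e)=\theta e+v(e)$ in~\eqref{eq:closedloop}.
\end{proof}

Next we show that every robust controller satisfies Assumption~\ref{ass:robust}.
This combines Wasserstein duality~\cite{Esfahani,GaoKleywegt} with the classical
fact that nonlinear feedback does not improve the optimal $\ell_2$ gain of a
linear plant~\cite{KP}. We include short proofs of the versions we need.

\begin{proposition}[Robust controllers]
\label{prop:duality}
Let $r>0$ and $V>V_S(r)$. There is a linear controller $\theta$ with
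$\|M(\theta)\|_\op\le V/r$ for which Assumption~\ref{ass:robust} holds with
\[
c^i=M(\theta)\bw^i,\qquad\lambda=2V/r,\qquad\tfrac1n\textstyle\sum_is_i^p\le V^p .
\]
\end{proposition}
\begin{proof}
Choose $K$ with $R_r(K,S)<V$, and put $\psi(c)=R_{c^{1/p}}(K,S)^p$ for $c\ge0$.
This function is nonnegative and nondecreasing. It is concave because
$W_p^p(S,\cdot)$ is convex under mixtures. Being finite at $r^p$, it is finite
everywhere and has a supergradient $\mu\ge0$ at $r^p$. Moving each $\bw^i$ to an
arbitrary point $\tilde\bw^i$ shows that
\[
\frac1n\sum_i\big[\ell(K,\tilde\bw^i)^p-\mu\|\tilde\bw^i-\bw^i\|^p\big]
\le\psi(r^p)-\mu r^p .
\]
Let $s_i^p\ge0$ be the supremum of the $i$th bracket. Then
$\frac1n\sum_is_i^p+\mu r^p<V^p$. After enlarging the $s_i$ slightly to make them
positive, we have $\frac1n\sum_is_i^p\le V^p$ and
\begin{equation}
\ell(K,\bw)\le s_i+(V/r)\|\bw-\bw^i\|\quad\text{for all }\bw,i.
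\label{eq:growth}
\end{equation}

Now let $\bw\sim\mathcal N(0,a^2\Sigma)$ with $\operatorname{tr}\Sigma=1$. We have
\[
\ell(K,\bw)^2=\|(I-UU^\top)G\bw\|^2+\|U^\top G\bw+K(e)\|^2 .
\]
Its expectation is minimized over $\K$ by $-\E[(U^\top G\bw)_t\mid P_te]$, which
is linear in $e$. Comparing with~\eqref{eq:growth} and letting $a\to\infty$ gives
\[
\inf_\theta\operatorname{tr}\big(M(\theta)\Sigma M(\theta)^\top\big)\le(V/r)^2 .
\]
The trace is convex in $\theta$ and linear in $\Sigma$, which ranges over a
compact convex set. By the minimax theorem, $\inf_\theta\|M(\theta)\|_\op\le V/r$.
The infimum is attained because the matrices $M(\theta)$ form an affine space.

For a minimizer $\theta$, put $v(e)=K(e)-\theta e$. Given $e$ and $i$, let
$\bw=\bw^i+E^\top(e-e^i)$. Then $E\bw=e$, $\|\bw-\bw^i\|=\|e-e^i\|$, and
\[
M(\theta)\bw^i+Uv(e)=y_K(\bw)-M(\theta)(\bw-\bw^i).
\]
By~\eqref{eq:growth}, this has norm at most $s_i+(2V/r)\|e-e^i\|$.
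\end{proof}

\subsection{The synthesis program}

For a symmetric matrix $Z$ write $Z[i,j]:=Z_{ii}+Z_{jj}-2Z_{ij}$. Let
$\SDP_S(\rho)$ be the minimum of
\begin{equation}
\Big(\frac1n\sum_i\|M(\theta)\bw^i+Uf^i\|^p\Big)^{1/p}
+\rho\big(\|M(\theta)\|_\op+\gamma\big)
\label{eq:objective}
\end{equation}
over block lower triangular $\theta$, signals $f^i$, $\gamma\ge0$ and
$Z_0,\dots,Z_{T-1}\in\mathbb S_+^n$, subject to
\begin{equation}
\begin{bmatrix}
\gamma\|e_t^{ij}\|^2+Z_{t-1}[i,j]-Z_t[i,j]&(f_t^{ij})^\top\\
f_t^{ij}&\gamma I
\end{bmatrix}\succeq0
\label{eq:lmi}
\end{equation}
for all $i<j$ and $t$, where $Z_{-1}=0$.

For $\gamma>0$, a Schur complement turns~\eqref{eq:lmi}
into~\eqref{eq:dissipation} for vectors with Gram matrices $\gamma Z_t$. For
$\gamma=0$, both conditions are solvable exactly when all $f^i$ agree. So the
feasible $f^i$ are precisely the $\gamma$-dissipative ones. For $\rho>0$ the
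minimum is attained, since the sublevel sets are compact after normalizing
$z_t^1=0$. The program is convex for all $p$, and it is an SDP for $p\in\{1,2\}$.
Taking $f^i=0$, $\gamma=0$ and $p=1$ recovers the empirical robust objective
of~\cite{HA}.

\begin{theorem}[Converse theorem]
\label{thm:main}
There is a universal constant $C$ with the following property. Let
$\eps\in(0,1]$ and
\[
\kappa=e^{C/\eps}\log^{3/2}n\ge1 .
\]
For every system~\eqref{eq:plant}, horizon $T$, weights $Q_c,R_c$, order $p$,
sample $S$ of size $n$ and radius $\rho>0$, the controller $\widehat K$ obtained
from a solution of \eqref{eq:objective}--\eqref{eq:lmi} by
Proposition~\ref{prop:realization} satisfies
\begin{equation}
R_\rho(\widehat K,S)\le R(\widehat K,S)+\rho L(\widehat K)\le\SDP_S(\rho),
\label{eq:sound}
\end{equation}
and
\begin{align}
\SDP_S(\rho)&\le(1+\eps)\,V_S(\kappa\rho),\label{eq:complete}\\
\SDP_S(\rho)&\le14\sqrt T\;V_S(\rho).\label{eq:sqrtT}
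\end{align}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:realization} and~\eqref{eq:certificate}
give~\eqref{eq:sound}. Let $V>V_S(\kappa\rho)$. Proposition~\ref{prop:duality}
with $r=\kappa\rho$, followed by Theorem~\ref{thm:smoothing}, produces a feasible
point with objective at most
\[
V\Big(1+\frac{24}{m}+\frac{1+2C_1 4^m\log^{3/2}n}{\kappa}\Big),
\]
where $C_1$ is the constant of Theorem~\ref{thm:smoothing}. Take
$m=\lceil48/\eps\rceil$. For a large enough universal $C$, both fractions are at
most $\eps/2$. Letting $V\downarrow V_S(\kappa\rho)$ proves~\eqref{eq:complete}.
With $r=\rho$ and Proposition~\ref{prop:stepwise} instead, the objective is at
most $2(1+6\sqrt T)V$ for every $V>V_S(\rho)$, which proves~\eqref{eq:sqrtT}.
\end{proof}

\begin{remark}[Interpretation]
Any performance that some causal controller achieves against shifts of size
$\kappa\rho$ is certified by the program, up to $1+\eps$, against shifts of size
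$\rho$. Equivalently, the minimax risk lies in a computable interval:
\[
(1+\eps)^{-1}\,\SDP_S(\rho/\kappa)\le V_S(\rho)\le\SDP_S(\rho).
\]
The concavity used in Proposition~\ref{prop:duality} gives
$V_S(\kappa\rho)\le\kappa V_S(\rho)$. Hence $\widehat K$ is also within a factor
$C\min\{\sqrt T,\log^{3/2}n\}$ of optimal at the same radius.
\end{remark}

\begin{remark}[Computation]
The program has $T$ Gram matrices of size $n$ and $O(Tn^2)$
constraints~\eqref{eq:lmi}, each a rotated second-order cone. It does not depend
on $\eps$. The nonlinear part~\eqref{eq:controller} of the controller has $n$
states and solves the convex quadratic program~\eqref{eq:qp} once per step. The
large constants of Theorem~\ref{thm:smoothing} affect only the
comparison~\eqref{eq:complete}, and none of them enters the
certificate~\eqref{eq:sound}.
\end{remark}

\subsection{Finite-sample certificates}

As in~\cite{HA}, the gain also controls concentration, so the result transfers to
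the unknown training distribution.

\begin{corollary}[Finite-sample certificate]
\label{cor:sample}
Let $p=1$, $\delta\in(0,1)$, and $\|\bw\|\le R_w$ almost surely under $\D$. Let
$S,S'\sim\D^n$ be independent. Compute $\widehat K$ from $S$ at radius $3\rho$,
and put $\widehat L=\|M(\theta)\|_\op+\gamma$,
$\tau=R_w\sqrt{2\log(1/\delta)/n}$ and
\[
\mathcal B=R(\widehat K,S')+\widehat L(\rho+\tau).
\]
Then $R_\rho(\widehat K,\D)\le\mathcal B$ with probability at least $1-\delta$.
Suppose in addition that the support of $\D$ splits into $N_\rho$ Borel cells of
diameter at most $\rho/2$, and that $R_w\sqrt{N_\rho/n}+\tau\le\rho/2$. Then, with
probability at least $1-3\delta$,
\[
V_\D(\rho)\le R_\rho(\widehat K,\D)\le\mathcal B\le(1+\eps)\,V_\D(4\kappa\rho).
\]
\end{corollary}
\begin{proof}
Given $S$, the loss of $\widehat K$ ranges over an interval of length at most
$2R_w\widehat L$. By Hoeffding's inequality, each one-sided deviation of
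$R(\widehat K,S')$ from $R(\widehat K,\D)$ exceeds $\widehat L\tau$ with
probability at most $\delta$. With~\eqref{eq:certificate}, this proves the first
claim.

Let $X$ be the total variation distance between the cell probabilities of $S$ and
$\D$. Coupling within cells gives $W_1(S,\D)\le\rho/2+2R_wX$. Since
$\E X\le\frac12\sqrt{N_\rho/n}$, McDiarmid's inequality gives
$2R_wX\le R_w\sqrt{N_\rho/n}+\tau$ with probability at least $1-\delta$, and then
$W_1(S,\D)\le\rho$. On all three events,
\[
\mathcal B\le R(\widehat K,\D)+2\rho\widehat L
\le R(\widehat K,S)+3\rho\widehat L=\SDP_S(3\rho).
\]
Apply~\eqref{eq:complete}, and note that $V_S(3\kappa\rho)\le V_\D(4\kappa\rho)$
by the triangle inequality for $W_1$.
\end{proof}

The certificate $\mathcal B$ is valid at every sample size. Its near-optimality is
guaranteed only when $n$ is large compared with $N_\rho$, which can be exponential
in the intrinsic dimension of the disturbances.

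\section{Example and Lower Bounds}
\label{sec:example}

One scalar example shows both that nonlinear controllers are needed and that some
loss in Theorem~\ref{thm:main} is unavoidable. Let $T\ge4$ and $n=2^T$, and
consider state feedback for
\[
x_{t+1}=u_t+w_t,\quad Q_c=\operatorname{diag}(0,1,\dots,1),\quad R_c=n^{-2}I .
\]
Write $j=\sum_{t<T}2^tb_t(j)$ in binary for $j\in\{0,\dots,n-1\}$. Sample $j$ has
\[
x_0=j,\qquad w_t=2^tb_t(j).
\]
Thus the initial state determines the future disturbances, which reveal its
digits starting from the least significant one.

\begin{proposition}[Lower bounds]
\label{prop:lower}
In this example, for every $p\in[1,\infty)$:
\begin{enumerate}
\item[(i)] $V_S(\rho)\le1+13\rho$ for all $\rho>0$;
\item[(ii)] $J_S(1)\ge\frac12\sqrt T=\frac12\sqrt{\log_2n}$;
\item[(iii)] every affine controller has $R(K,S)\ge n/16$.
\end{enumerate}
\end{proposition}
\begin{proof}
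(i) At time $t$, form $\hat c=\sum_{s<t}2^s\mathbf 1\{w_s>2^{s-1}\}$ and round
$(x_0-\hat c)/2^t$ to the nearest integer. Apply $u_t=-2^t$ if this integer is
odd, and $u_t=0$ otherwise.

Let $\|\bw-\bw^j\|=h$ and $c=j\bmod2^t$. Digit $s$ is misread only if $2^s\le2h$,
so $|\hat c-c|\le4h$. Hence $x_0-\hat c$ is within $5h$ of $j-c$, and $(j-c)/2^t$
is an integer of parity $b_t(j)$. It follows that $u_t=-2^tb_t(j)$ unless
$2^t\le10h$, and in that case the error is at most $2^t$. The weighted state thus
has norm at most $h+20h/\sqrt3\le13h$. The weighted input has norm at most $1$.
So $\ell\le1+13h$, and Minkowski's inequality gives (i).

(ii) Fix $K$ and write $L=L(K)$, $r=R(K,S)$. For $0\le c<2^t$, let $u_t(x,c)$ be
the input at time $t$ when $x_0=x$ and $w_s=2^sb_s(c)$ for $s<t$. On sample $j$,
the state $x_{t+1}$ equals
\[
a_t(j):=u_t(j,j\bmod2^t)+2^tb_t(j),
\]
so $\sum_j|a_t(j)|\le nr$. Define the variation
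\[
\mathrm{TV}_t(c):=\sum_{x=0}^{n-2}|u_t(x+1,c)-u_t(x,c)|.
\]
Keep the disturbances $w_t$ of sample $j$ fixed and change $x_0$ from $x$ to
$x+1$. The inputs change by the same amounts as the states $x_1,\dots,x_T$, hence
by at most $\sqrt T L$ in $\ell_1$ norm. Summing over $x$ and averaging over $j$
gives
\begin{equation}
\sum_t2^{-t}\sum_c\mathrm{TV}_t(c)\le n\sqrt T L .
\label{eq:tv}
\end{equation}
For fixed $t$ and $c$, there are $n/2^{t+1}$ disjoint intervals $[j,j+2^t]$ with
$j\equiv c\pmod{2^{t+1}}$. Across each of them, $u_t(\cdot,c)$ changes by at least
$2^t-|a_t(j)|-|a_t(j+2^t)|$. Therefore $\sum_c\mathrm{TV}_t(c)\ge2^tn/2-nr$,
and~\eqref{eq:tv} yields
\[
T/2\le2r+\sqrt T L\le\sqrt T\,(r+L).
\]

(iii) Take $t=T-2$. If $K$ is affine, so is $u_t(\cdot,c)$, and hence
\[
a_t(c)-2a_t(c+2^t)+a_t(c+2^{t+1})=-2^{t+1}.
\]
The absolute values of these three states sum to at least $2^t$. Summing over
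$0\le c<2^t$ gives $nr\ge4^t=n^2/16$.
\end{proof}

By (i) and (ii), the inequality $J_S(1)\le2V_S(\kappa)$ forces $\kappa$ to be at
least of order $\sqrt{\log n}$. This holds for every certificate based on the
incremental gain of the closed loop, however the controller is parametrized or
computed. Also $J_S(1)\ge\sqrt T\,V_S(1)/28$, so~\eqref{eq:sqrtT} is sharp up to
its constant. By (iii), every posterior over linear SLS controllers has empirical
Gibbs risk at least $n/16$ here, whereas Theorem~\ref{thm:main} certifies a robust
risk of $O(\log^{3/2}n)$ at radius one.

\section{Conclusion and Future Work}

For a known linear plant, training risk plus radius times incremental gain
captures the best Wasserstein robust performance of all causal controllers, up to
a factor $1+\eps$ in risk and a polylogarithmic factor in the radius. One convex
program finds a controller with such a certificate, and a polylogarithmic factor
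is necessary. We have not determined its exponent, which lies between $1/2$ and
$3/2$, or whether the exponential dependence on $1/\eps$ is needed. State and
input constraints and uncertain plants also remain open.

\begin{thebibliography}{99}

\bibitem{HA} D.~Herceg and D.~Antunes, ``Distributionally robust PAC-Bayesian
control,'' arXiv:2604.10588, 2026.

\bibitem{SLS} Y.-S.~Wang, N.~Matni, and J.~C.~Doyle, ``A system-level approach to
controller synthesis,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019.

\bibitem{Herceg} D.~Herceg, ``PAC-Bayesian certificates for quadratic closed-loop
control,'' arXiv:2606.28281, 2026.

\bibitem{Taskesen} B.~Ta\c{s}kesen, D.~A.~Iancu, \c{C}.~Ko\c{c}yi\u{g}it, and
D.~Kuhn, ``Optimality of linear policies in distributionally robust linear
quadratic control,'' arXiv:2508.11858, 2025.

\bibitem{Nylof} J.~Nyl\"of, D.~Kuhn, J.~Lygeros, and G.~Ferrari-Trecate,
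``Optimality of affine policies in distributionally robust linear-quadratic
control with temporally correlated noise,'' arXiv:2609.27653, 2026.

\bibitem{KimYang} K.~Kim and I.~Yang, ``Distributional robustness in minimax
linear quadratic control with Wasserstein distance,'' \emph{SIAM J. Control
Optim.}, vol.~61, 2023.

\bibitem{GaoNested} R.~Gao, R.~Arora, and Y.~Huang, ``Data-driven multistage
distributionally robust linear optimization with nested distance,''
arXiv:2407.16346, 2024.

\bibitem{Brouillon} J.-S.~Brouillon, A.~Martin, J.~Lygeros, F.~D\"orfler, and
G.~Ferrari-Trecate, ``Distributionally robust infinite-horizon control: From a
pool of samples to the design of dependable controllers,'' arXiv:2312.07324, 2023.

\bibitem{Bertsimas} D.~Bertsimas, S.~Shtern, and B.~Sturt, ``A data-driven
approach to multistage stochastic linear optimization,'' \emph{Management
Science}, vol.~69, 2023.

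\bibitem{REN} M.~Revay, R.~Wang, and I.~R.~Manchester, ``Recurrent equilibrium
networks: Flexible dynamic models with guaranteed stability and robustness,''
\emph{IEEE Trans. Autom. Control}, vol.~69, 2024.

\bibitem{vanWaarde} H.~J.~van~Waarde and R.~Sepulchre, ``Kernel-based models for
system analysis,'' arXiv:2110.11735, 2021.

\bibitem{NeuralSLS} L.~Furieri, C.~L.~Galimberti, and G.~Ferrari-Trecate,
``Neural system level synthesis: Learning over all stabilizing policies for
nonlinear systems,'' in \emph{Proc. IEEE CDC}, 2022.

\bibitem{Boroujeni} M.~G.~Boroujeni, C.~L.~Galimberti, A.~Krause, and
G.~Ferrari-Trecate, ``A PAC-Bayesian framework for optimal control with stability
guarantees,'' in \emph{Proc. IEEE CDC}, 2024.

\bibitem{Zaichyk} H.~Zaichyk, A.~Biess, A.~Kontorovich, and Y.~Makarychev,
``Efficient Kirszbraun extension with applications to regression,''
arXiv:1905.11930, 2019.

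\bibitem{Cohen} J.~Cohen, E.~Rosenfeld, and J.~Z.~Kolter, ``Certified adversarial
robustness via randomized smoothing,'' in \emph{Proc. ICML}, 2019.

\bibitem{Catoni} O.~Catoni, \emph{PAC-Bayesian Supervised Classification: The
Thermodynamics of Statistical Learning}. IMS, 2007.

\bibitem{Zhang} T.~Zhang, ``From $\eps$-entropy to KL-entropy: Analysis of minimum
information complexity density estimation,'' \emph{Ann. Statist.}, vol.~34, 2006.

\bibitem{Matousek} J.~Matou\v{s}ek, ``On the distortion required for embedding
finite metric spaces into normed spaces,'' \emph{Israel J. Math.}, vol.~93, 1996.

\bibitem{BenTal} A.~Ben-Tal, S.~Boyd, and A.~Nemirovski, ``Extending scope of
robust optimization: Comprehensive robust counterparts of uncertain problems,''
\emph{Math. Program.}, vol.~107, 2006.

\bibitem{Esfahani} P.~Mohajerin Esfahani and D.~Kuhn, ``Data-driven
distributionally robust optimization using the Wasserstein metric: Performance
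guarantees and tractable reformulations,'' \emph{Math. Program.}, vol.~171, 2018.

\bibitem{Azagra} D.~Azagra, E.~Le~Gruyer, and C.~Mudarra, ``Kirszbraun's theorem
via an explicit formula,'' arXiv:1810.10288, 2018.

\bibitem{Willems} J.~C.~Willems, ``Dissipative dynamical systems, part I: General
theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, 1972.

\bibitem{GaoKleywegt} R.~Gao and A.~Kleywegt, ``Distributionally robust stochastic
optimization with Wasserstein distance,'' \emph{Math. Oper. Res.}, vol.~48, 2023.

\bibitem{KP} P.~P.~Khargonekar and K.~R.~Poolla, ``Uniformly optimal control of
linear time-invariant plants: Nonlinear time-varying controllers,'' \emph{Systems
Control Lett.}, vol.~6, 1986.

\end{thebibliography}

\end{document}
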